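# Continuous Condition Numbers Admit No Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

The constants of smoothness and strong convexity can be ruined by perturbations that first-order algorithms barely notice. Guille-Escuret, Goujaud, Girotti and Mitliagkas therefore proposed conditions that are continuous in a norm called the star norm, and left their optimal convergence rates open. We prove that continuity is incompatible with acceleration. Under any continuous condition that can be checked locally, no deterministic algorithm improves on the rate $\big(\frac{\kappa-1}{\kappa+1}\big)^2$ in high dimension. If the condition is also preserved by separable sums, then gradient descent with a constant step size is exactly minimax optimal at every horizon, even among randomized algorithms. We compute the optimal rate for all 25 proposed continuous pairs of conditions, alone and combined with star-convexity or convexity. Without these extra assumptions, only four pairs have a dimension-free rate. On the other 21, grid search is essentially optimal among deterministic algorithms, and on 15 of them among randomized algorithms too.

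## 1 Introduction

The guarantees of a first-order algorithm (FOA) are usually stated through a condition number $\kappa=L/\mu$. On $L$-smooth, $\mu$-strongly convex functions, gradient descent (GD) gains a digit of accuracy in $O(\kappa)$ steps, and Nesterov's method in $O(\sqrt\kappa)$ steps [14].

Guille-Escuret, Goujaud, Girotti and Mitliagkas [1] showed that this $\kappa$ is fragile. A perturbation of arbitrarily small star norm hardly moves the iterates, yet can make $\kappa$ arbitrarily large. They argued that a condition number should be continuous in this norm, and identified five upper and five lower conditions that are. They bounded the rate of GD under these conditions and left lower bounds for future work. The main question is whether a robust condition number can support acceleration.

In this paper we answer it for every condition that can be checked locally. Continuity forces such a condition to constrain only the value and the gradient at each point separately (Lemma 4.5). Constraints of this kind always leave room for a function that hides its minimizer from every algorithm (Proposition 4.6). Acceleration is then impossible (Theorem 4.3). Under one more natural property, the best step size of GD cannot be beaten even by a constant factor (Theorem 4.4).

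We then apply this to the conditions of [1] (Section 5). Table 1 gives their exact optimal rates. It shows that continuity can cost much more than acceleration: once smoothness is replaced by a continuous upper condition, the Polyak–Łojasiewicz inequality no longer prevents exponential complexity in the dimension.

## 2 Related Work

The closest result is due to Guille-Escuret, Goujaud, Ibrahim and Mitliagkas [2]. They prove that GD is exactly optimal among deterministic algorithms for one pair, $\mathrm{RSI}^-\cap\mathrm{EB}^+$, and list other conditions as open. They modify a quadratic in small balls around the queries, so their argument does not cover randomized algorithms. We borrow their use of slowly varying cutoffs, and apply it around a nested family of hidden subspaces. Lessard and Seiler [3] prove that GD is optimal among linear time-invariant methods when the gradient is sector-bounded.

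For convex functions, Goujaud, Taylor and Dieuleveut [4] find the optimal sublinear rate under $\mathrm{QG}^+$. Wang [5] finds the exact rate of subgradient-span methods on Lipschitz convex functions with an error bound. Squaring his sharp instance gives the rate in Theorem 5.2(a) for such methods on nondifferentiable functions. Our proof of that item adapts his construction to $C^1$ functions and unrestricted randomized algorithms.

Smoothness gives a different picture. Acceleration is possible under quasar-convexity [6] and impossible under the Polyak–Łojasiewicz inequality [7]. The failures of the Heavy-Ball method [8, 9] concern one algorithm, on a class where others accelerate.

We use the resisting oracles of Nemirovski and Yudin [13], and the random rotations of [15, 16], including the rescaling of large queries from [16]. Theorem 5.3(b) hides a point with a one-dimensional multiscale function, an idea of Kornowski and Shamir [10]. Theorem 5.3(c) is a quantitative version, with bounded condition number, of Example 1.5 of Lee and Valiant [11]. Exponential deterministic bounds for the different task of finding Goldstein stationary points appear in [12].

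## 3 Setup and notation

Let $f\in C^1(\mathbb R^d)$ have a nonempty convex set of minimizers $X^*$ and minimum $f^*$. For $x\notin X^*$, let $e=x-x_p^*$, where $x^*_p$ is the projection of $x$ on $X^*$. We assume $0<\mu<L$ and put $\kappa=L/\mu$.

**Definition 3.1 (Jet).** The *jet* of $f$ at $x\notin X^*$ is
$$(h,p,s)=\frac1{\|e\|^2}\Big(2(f(x)-f^*),\ \langle\nabla f(x),e\rangle,\ \|\nabla f(x)\|^2\Big).$$

Jets lie in $\Omega=\{h>0,\ s\ge p^2\}$. Open sets and neighborhoods of jets are always relative to $\Omega$. The function $\frac\lambda2\|e\|^2$ has the constant jet $Q_\lambda=(\lambda,\lambda,\lambda^2)$.

The ten continuous conditions of [1] require the following of every jet.

| | ${}^*\mathrm{SC}$ | $\mathrm{RSI}$ | $\mathrm{PL}$ | $\mathrm{EB}$ | $\mathrm{QG}$ |
|---|---|---|---|---|---|
| lower $(-)$ | $2p\ge h+\mu$ | $p\ge\mu$ | $s\ge\mu h$ | $s\ge\mu^2$ | $h\ge\mu$ |
| upper $(+)$ | $2p\le h+L$ | $p\le L$ | $s\le Lh$ | $s\le L^2$ | $h\le L$ |

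Star-convexity means $2p\ge h$. Strong convexity and smoothness are denoted $\mathrm{SC}^-$ and $\mathrm{SC}^+$. The following inclusions hold with unchanged constants:
$$
\begin{gathered}
\mathrm{PL}^+\subset{}^*\mathrm{SC}^+\cap\mathrm{EB}^+,\qquad {}^*\mathrm{SC}^+\cup\mathrm{EB}^+\subset\mathrm{RSI}^+\subset\mathrm{QG}^+,\\
{}^*\mathrm{SC}^-\subset\mathrm{RSI}^-\cap\mathrm{PL}^-,\qquad \mathrm{RSI}^-\cup\mathrm{PL}^-\subset\mathrm{EB}^-\subset\mathrm{QG}^-.
\end{gathered}\tag{1}
$$
They are proved in [1], except for the last one, whose proof we recall in Appendix C.

An FOA with $N\ge1$ queries observes $(f(x_n),\nabla f(x_n))$ for $0\le n<N$ and outputs $x_N$. Each $x_n$ is an arbitrary measurable function of the earlier observations and of a random seed. The *risk* of a class $\mathcal F$ in dimension $d$ is
$$\mathcal R_N(\mathcal F,d)=\inf_{\text{FOA}}\ \sup_{f}\ \mathbb E\,\operatorname{dist}(x_N,X^*)^2,$$
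where $f$ ranges over the members of $\mathcal F$ on $\mathbb R^d$ with $\operatorname{dist}(0,X^*)\le1$. We write $\mathcal R_N^{\det}$ when the FOA must be deterministic.

**Definition 3.2 (Optimal rate).** GD is *exactly optimal on $\mathcal F$ with rate $\rho$* if both of the following hold:

- There is $\alpha\ge0$ such that $\operatorname{dist}(x-\alpha\nabla f(x),X^*)^2\le\rho\operatorname{dist}(x,X^*)^2$ for all $f\in\mathcal F$ and all $x$.
- $\lim_{d\to\infty}\mathcal R_N(\mathcal F,d)=\rho^N$ for every $N$.

The class is *$\rho$-hard* if, for every $N$, $\liminf_{d\to\infty}\mathcal R_N(\mathcal F,d)\ge\rho^N$ and $\mathcal R_N^{\det}(\mathcal F,d)\ge\rho^N$ for all $d\ge2N+2$.

The value $\rho=1$ means that no FOA guarantees any progress in high dimension. All our classes lie in $\mathrm{QG}^-(\mu)\cap\mathrm{QG}^+(L)$, so the same linear rates govern $f(x_N)-f^*$.

## 4 Continuity rules out acceleration

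The results of this section are proved in Appendices A and B. All functions in Definitions 4.1 and 4.2 are $C^1$ and have a unique minimizer $x^*$.

### 4.1 General condition numbers

**Definition 4.1 (Conditioning).** A *conditioning* is a family of classes $\mathcal C(\mu,L)$ of functions, in all dimensions, with three properties.

- *Monotonicity.* The class $\mathcal C(\mu,L)$ grows with the interval $[\mu,L]$.
- *Invariance.* It is stable under $f\mapsto t^{-2}f(tO\,\cdot+\,v)+c$, for $t>0$, $O$ orthogonal, $v\in\mathbb R^d$ and $c\in\mathbb R$.
- *Calibration.* It contains all quadratics with Hessian spectrum in $[\mu,L]$, and is contained in $\mathrm{QG}^-(\mu)\cap\mathrm{QG}^+(L)$.

We write $\mathcal C^\circ(\mu,L)=\bigcup_{\mu<\mu'<L'<L}\mathcal C(\mu',L')$ for the class with strict constants.

For $\varphi\in C^1$ with $\varphi(x^*)=0$, the star norm of [1] is $\|\varphi\|_*=\sup_{x\ne x^*}\|\nabla\varphi(x)\|/\|x-x^*\|$.

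**Definition 4.2.** A conditioning is:

- *continuous* if, whenever $f\in\mathcal C(\mu,L)$, $0<\mu'<\mu$ and $L'>L$, there is $\eta>0$ such that $f+\varphi\in\mathcal C(\mu',L')$ for all $\|\varphi\|_*\le\eta$;
- *local* if $f\in\mathcal C(\mu,L)$ as soon as, near each $x\ne x^*$, $f$ coincides with some member of $\mathcal C(\mu,L)$ that has the same minimizer and minimum;
- *separable* if $(x,y)\mapsto f(x)+g(y)$ lies in $\mathcal C(\mu,L)$ whenever $f$ and $g$ do.

Continuity is the notion introduced in [1]. It asks for no uniformity of $\eta$ in $f$ or in $d$. The 25 pairs of Section 3, restricted to functions with a unique minimizer, are continuous, local and separable. The pair $\mathrm{SC}^-\cap\mathrm{SC}^+$ is local and separable, and lacks only continuity.

### 4.2 Main results

**Theorem 4.3 (No acceleration).** *Let $\mathcal C$ be a local and continuous conditioning. For all $N$ and $d\ge2N+2$,*
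$$\mathcal R_N^{\det}(\mathcal C(\mu,L),d)\ \ge\ \Big(\frac{\kappa-1}{\kappa+1}\Big)^{2N}.$$

The bound is sharp. GD attains it under the sector condition $\|\nabla f(x)-\frac{L+\mu}2e\|\le\frac{L-\mu}2\|e\|$, which is a local and continuous conditioning.

For a set $S$ of jets, define
$$\rho(S)=1-\inf_{(h,p,s)\in S}\frac{\max(p,0)^2}{s},\qquad\text{with }0/0=0.$$
Thus $\rho(S)=\sin^2\vartheta$, where $\vartheta$ is the supremum of the angles between $\nabla f(x)$ and $e$ allowed by $S$, capped at $\pi/2$.

**Theorem 4.4 (Exact optimality of GD).** *Let $\mathcal C$ be a local, continuous and separable conditioning, and let $S$ be the set of jets of the functions in $\mathcal C^\circ(\mu,L)$. Then GD is exactly optimal on $\mathcal C^\circ(\mu,L)$ with rate $\rho(S)\ge\big(\frac{\kappa-1}{\kappa+1}\big)^2$.*

### 4.3 The three steps of the proof

The first step shows that a continuous local condition sees only jets.

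**Lemma 4.5.** *Let $\mathcal C$ be local and continuous, let $d\ge2$, and let $S_d$ be the set of jets of the members of $\mathcal C^\circ(\mu,L)$ on $\mathbb R^d$. Then $S_d$ is open. If $f\in C^1(\mathbb R^d)$ has a unique minimizer and its jets lie in a compact subset of $S_d$, then $f\in\mathcal C^\circ(\mu,L)$.*

The second and main step turns a single admissible jet into a lower bound for all algorithms.

**Proposition 4.6.** *Let $J=(\lambda,p,s)\in\Omega$ with $p>0$ and $s>p^2$, and let $V$ be a neighborhood of the segment $[Q_\lambda,J]$. The class of $C^\infty$ functions with a unique minimizer and all jets in $V$ is $(1-p^2/s)$-hard.*

The hard function is $\frac\lambda2\|x-x^*\|^2$, modified in thin neighborhoods of the subspaces that an algorithm can reach. The modification barely changes the values. It tilts the gradient so that each query reveals only one new coordinate of $x^*$.

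The last step finds one step size that suits all jets at once.

**Proposition 4.7.** *For every nonempty convex $S\subset\Omega$, there is $\alpha\ge0$ such that $1-2\alpha p+\alpha^2s\le\rho(S)$ on $S$.*

This bounds the rate of GD, because
$$\operatorname{dist}(x-\alpha\nabla f(x),X^*)^2\le\|e-\alpha\nabla f(x)\|^2=(1-2\alpha p+\alpha^2s)\|e\|^2.\tag{2}$$

## 5 Optimal rates under the alternative conditions

We now allow any convex set of minimizers, as in [1]. The proofs are in Appendices C, D and E.

### 5.1 The 25 continuous pairs

**Theorem 5.1.** *On each class of Table 1, GD is exactly optimal with the listed rate $\rho$, and the class is $\rho$-hard.*

**Table 1.** Optimal rates. A star marks the rate under the additional assumption of star-convexity. Where one rate is listed, that assumption does not change it.

| | ${}^*\mathrm{SC}^-(\mu)$ | $\mathrm{RSI}^-(\mu)$ | $\mathrm{PL}^-(\mu)$, $\mathrm{EB}^-(\mu)$ or $\mathrm{QG}^-(\mu)$ |
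|---|---|---|---|
| $\mathrm{PL}^+(L)$ | $1-\frac1\kappa$ | $1-\frac1{\kappa^2}$; $\big(1-\frac1{\kappa\min(2,\kappa)}\big)^*$ | $1$; $\big(1-\frac1{4\kappa}\big)^*$ |
| $\mathrm{EB}^+(L)$ | $1-\frac1{\kappa^2}$ | $1-\frac1{\kappa^2}$ | $1$; $\big(1-\frac1{4\kappa^2}\big)^*$ |
| ${}^*\mathrm{SC}^+(L)$, $\mathrm{RSI}^+(L)$ or $\mathrm{QG}^+(L)$ | $1$ | $1$ | $1$ |

For $\kappa\ge2$, the rates obtained in [1] for the first two rows are thus optimal among all algorithms. The only exceptions are those under $\mathrm{EB}^-$, where Table 1 improves the power of $\kappa$.

### 5.2 Convex objectives

Convexity is not continuous, so Section 4 does not apply to it. It makes every pair tractable but does not restore acceleration.

**Theorem 5.2.**

*(a) On the convex functions satisfying any one of the 25 pairs, GD is exactly optimal with rate $1-1/\kappa$.*

*(b) On $\mathrm{SC}^-(\mu)\cap\mathrm{QG}^+(L)$, GD is exactly optimal with rate $(1-1/\kappa)^2$.*

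*(c) For $\kappa>64$, the intersection of $\mathrm{SC}^-(\mu)$ with any of the five continuous upper conditions is $(1-64/\kappa)^2$-hard.*

The step size in (a) and (b) is $1/L$. By (1) and (b), the classes in (c) have optimal rate $1-\Theta(1/\kappa)$.

### 5.3 The pairs with no dimension-free rate

Twenty-one pairs have rate $1$ in Table 1. To measure their cost in dimension $d$, consider this task: given that $\operatorname{dist}(0,X^*)\le2$, output a point within distance $1/2$ of $X^*$.

**Theorem 5.3.** *Let $\kappa\ge100$, $d\ge4$ and $N\le\frac14(\sqrt\kappa/10)^{d-2}$.*

*(a) For all 25 pairs, grid search solves the task with at most $(9\sqrt\kappa)^d$ queries.*

*(b) For the 15 pairs with lower condition $\mathrm{PL}^-$, $\mathrm{EB}^-$ or $\mathrm{QG}^-$, every randomized FOA with $N$ queries fails on some function with probability greater than $1/2$.*

*(c) For the six other pairs of rate $1$, every deterministic FOA with $N$ queries fails on some function.*

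## 6 Discussion

In [1], retuning the Heavy-Ball method with continuous constants removes its divergence on the example of [8]. Our results show that such gains depend on the particular function. No momentum rule, restart scheme or line search has a better dimension-free guarantee than GD under those constants. The bound of Proposition 4.6 persists if the algorithm is told $f^*$ and $\|x^*\|$. It also persists if the oracle returns derivatives of all orders, since the proof uses only that an answer is determined by $f$ near the query.

The condition $\mathrm{PL}^+$ looked in [1] like the best substitute for smoothness. The two turn out to differ sharply. The class $\mathrm{SC}^+\cap\mathrm{PL}^-$ needs $O(\kappa)$ queries per digit, whereas $\mathrm{PL}^+\cap\mathrm{PL}^-$ needs about $\kappa^{d/2}$. The extra star-convexity assumption made there cannot simply be dropped.

Our results have three limits. First, we have not optimized the dimension in the randomized versions of Theorems 4.4, 5.1 and 5.2, and it is far larger than $2N+2$. Second, the constant in Theorem 5.2(c) is not exact. Third, we do not determine how the randomized complexity of the six pairs in Theorem 5.3(c) grows with $d$. Randomization can matter there: Lee and Valiant [11] minimize functions that are star-convex about a fixed center with a number of queries polynomial in $d$.

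## 7 Conclusion

A condition number cannot be local, be continuous, and support acceleration all at once. For local, continuous and separable conditions, the dimension-free complexity is determined by one angle, and constant-step GD attains it. A robust explanation of acceleration must therefore rely on assumptions that cannot be checked locally.

## Appendix A. Hard functions

Fix $N$ and $\rho\in(0,1)$. Put $r_n=\rho^{n/2}$, $a_n=\sqrt{1-\rho}\,r_n$ for $n<N$, and $a_N=r_N$. For an orthonormal frame $U=(u_0,\dots,u_N)$ in $\mathbb R^d$, let
$$a=\sum_{n=0}^Na_nu_n,\qquad x^*=-a,\qquad e=x+a.$$
Let $P_n$ be the orthogonal projector on $\operatorname{span}(u_n,\dots,u_N)$. Then $\|P_na\|=r_n$ and $\|x^*\|=1$. Write $[x]=\sqrt{1+\|x\|^2}$, so that $[x]\le2+\|e\|$. Define the open sets
$$Z_m(\tau)=\{x:\|P_mx\|<\tau[x]\}.$$

A family $(f_U)$ is a *$\rho$-chain* if $f_U$ has the unique minimizer $x^*$ and the following holds for some $\tau>0$ independent of $d$ and $U$. For each $m<N$, $f_U$ agrees on $Z_m(\tau)$ with a function $f^m:\mathbb R^d\to\mathbb R$ that depends on $U$ only through $u_0,\dots,u_m$.

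**Lemma A.1.** *A class containing a $\rho$-chain, with $f_U$ and $f^m$ of class $C^1$, is $\rho$-hard.*

*Proof.* Simulate the algorithm by answering the query $x_m$ with $f^m$. In this run, $x_m$ depends only on the seed and on $u_0,\dots,u_{m-1}$. If $x_m\in Z_m(\tau)$ for all $m<N$, the simulated run is the true run on $f_U$.

For a deterministic algorithm and $d\ge2N+2$, choose each $u_m$ orthogonal to $x_0,\dots,x_m$ and $u_0,\dots,u_{m-1}$. Then $P_mx_m=0$ for all $m\le N$. Hence $\|x_N-x^*\|\ge r_N$.

For a randomized algorithm, draw $U$ uniformly. Given the seed and $u_0,\dots,u_{m-1}$, each $u_k$ with $k\ge m$ is uniform on the unit sphere of a subspace of dimension $d-m$. Thus $\mathbb E\big(\|P_mx_m\|^2/[x_m]^2\big)\le\frac{N+1}{d-N}$. By Markov's inequality, $x_m\in Z_m(\tau)$ for all $m\le N$ with probability at least $1-\frac{(N+1)^2}{\tau^2(d-N)}$. On this event,
$$\|x_N-x^*\|\ge r_N-\tau\,(2+\|x_N-x^*\|).$$
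The chain property persists when $\tau$ decreases. Let $d\to\infty$ and then $\tau\to0$. ∎

**Proof of Proposition 4.6.** Let $\rho=1-p^2/s$, $A=p-\lambda$ and $B=s-2\lambda p+\lambda^2>0$.

*Step 1: gradient corrections.* Define $\Gamma_N=0$ and
$$\Gamma_n=\frac sp\,a_nu_n-\lambda P_na\qquad(n<N).$$
Since $a_n^2=r_n^2p^2/s$, we have $\langle\Gamma_n,a\rangle=Ar_n^2$ and $\|\Gamma_n\|^2=Br_n^2$ for $n<N$. The distinct points $\Gamma_n$ and $\Gamma_{n+1}$ both lie in the affine plane $\Pi_n=\Gamma_n+\operatorname{span}(u_n,u_{n+1})$, and both satisfy
$$B\langle\gamma,a\rangle=A\|\gamma\|^2,\qquad\|\gamma\|^2\le Br_n^2.\tag{3}$$
In $\Pi_n$, the equation defines a circle, or a line if $A=0$. The inequality defines a disc. Their intersection is a connected part of that circle or line. So there is a $C^\infty$ path $\gamma_n:[0,1]\to\Pi_n$ from $\Gamma_n$ to $\Gamma_{n+1}$ along which (3) holds. We fix its coordinates in the frame, independently of $d$ and $U$. Note that $\Pi_n$ lies in the range of $P_n$.

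*Step 2: the function.* Let $\eta>0$ be small. Constants in $O(\cdot)$ depend only on $J$, $N$ and the paths. Put
$$\beta_n=\eta\exp(-2(N-n)/\eta),\qquad\tau=\beta_0/(2N+2).$$
For $n<N$, choose a smooth nondecreasing $\theta_n$ that equals $0$ on $(-\infty,\beta_n]$, equals $1$ on $[\beta_{n+1},\infty)$, and satisfies $t\theta_n'(t)\le\eta$. This is possible because $\log(\beta_{n+1}/\beta_n)=2/\eta$. Choose a smooth $1$-Lipschitz $\sigma\ge0$ that vanishes on $[-\tau,\tau]$ and satisfies $\sigma(t)\ge|t|-2\tau$. Set
$$t_n(x)=\sum_{k=n}^N\sigma\Big(\frac{\langle u_k,x\rangle}{[x]}\Big),\qquad
\Gamma(x)=\Gamma_0+\sum_{n=0}^{N-1}\big(\gamma_n(\theta_n(t_n(x)))-\Gamma_n\big),$$
$$f_U(x)=\frac\lambda2\|e\|^2+\langle\Gamma(x),x\rangle.$$
The function $f_U$ is $C^\infty$. We have $t_0\ge t_1\ge\cdots$ and
$$\|P_nx\|\le(t_n+\beta_0)[x],\qquad\|\nabla t_n\|\le(N+1)/[x].\tag{4}$$

*Step 3: the jets.* Suppose first that $t_n(x)\ge\beta_{n+1}$ for all $n<N$. Then $\Gamma$ and its derivative vanish at $x$, so $f_U(x)=\frac\lambda2\|e\|^2$ and $\nabla f_U(x)=\lambda e$.

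Otherwise, let $n<N$ be the first index with $t_n<\beta_{n+1}$. For $k<n$ we have $\theta_k(t_k)=1$. For $k>n$ we have $t_k\le t_n<\beta_k$, so $\theta_k(t_k)=0$. In both cases $\theta_k'(t_k)=0$. Hence $\gamma:=\Gamma(x)$ equals $\gamma_n(\theta_n(t_n))$, and
$$\nabla f_U(x)=\lambda e+\gamma+\big\langle\gamma_n'(\theta_n(t_n)),P_nx\big\rangle\,\theta_n'(t_n)\,\nabla t_n.$$
If $\theta_n'(t_n)\ne0$, then $t_n\ge\beta_0$ and $\|P_nx\|\le2t_n[x]$. By (4) and $t\theta_n'(t)\le\eta$, the last term is $O(\eta)$.

By (4) again, $\|P_nx\|\le2\eta[x]$. Therefore
$$r_n=\|P_n(e-x)\|\le\|e\|+2\eta(2+\|e\|).$$
For small $\eta$ this gives
$$\|e\|\ge r_N/2,\qquad[x]=O(\|e\|),\qquad r_n\le(1+O(\eta))\|e\|.$$
In particular $\langle\gamma,x\rangle=\langle\gamma,P_nx\rangle=O(\eta\|e\|^2)$.

Let $w=\|\gamma\|^2/(B\|e\|^2)$. By (3), $0\le w\le1+O(\eta)$ and $\langle\gamma,a\rangle=wA\|e\|^2$. Expanding, we obtain
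$$\frac{\big(2f_U,\ \langle\nabla f_U,e\rangle,\ \|\nabla f_U\|^2\big)}{\|e\|^2}
=\big(\lambda,\ \lambda+wA,\ \lambda^2+w(2\lambda A+B)\big)+O(\eta).$$
Since $2\lambda A+B=s-\lambda^2$, the right side is $(1-w)Q_\lambda+wJ+O(\eta)$.

The point $x^*$ falls in the first case, so $f_U(x^*)=0$. For small $\eta$, it follows that $x^*$ is the unique minimizer and that all jets lie in $V$.

*Step 4: the chain property.* Write
$$f_U(x)=\frac\lambda2(1+\|x\|^2)+\langle\Gamma(x)+\lambda a,x\rangle.$$
On $Z_m(\tau)$, all terms with $k\ge m$ vanish in the sums $t_n$. So $t_n=0$ for $n\ge m$, and the other $t_n$ involve only $u_0,\dots,u_{m-1}$. Moreover $\Gamma_0+\lambda a$ is a multiple of $u_0$, and $\gamma_n-\Gamma_n\in\operatorname{span}(u_n,u_{n+1})$. Deleting the terms with $k\ge m$ therefore gives a smooth function $f^m$ that involves only $u_0,\dots,u_m$. Lemma A.1 concludes the proof. ∎

## Appendix B. Continuous conditionings

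From now on, $b:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-\frac12,\frac12]$, has support in $(-1,1)$, and satisfies $|b'|\le4$.

**Proof of Lemma 4.5.** We have $|\varphi(x)|\le\frac12\|\varphi\|_*\|e\|^2$. By calibration, perturbations of small star norm therefore preserve the minimizer and the minimum.

Let $(h,p,s)$ be the jet of $g\in\mathcal C(\mu_1,L_1)$ at $x$, where $\mu<\mu_1<L_1<L$. By invariance, assume $x^*=0$ and $\|x\|=1$. Fix $\mu_2\in(\mu,\mu_1)$ and $L_2\in(L_1,L)$. The perturbation
$$\varphi(y)=(c+\langle v,y-x\rangle)\,b(2\|y-x\|)$$
has star norm $O(|c|+\|v\|)$. By continuity, every value and gradient close to $(g(x),\nabla g(x))$ is attained at $x$ by a member of $\mathcal C(\mu_2,L_2)$ with the same minimizer and minimum.

Write $\nabla g(x)=px+\sqrt{s-p^2}\,\nu$ with a unit vector $\nu\perp x$. A nearby jet $(h',p',s')$ is produced by a nearby value and the nearby gradient $p'x+\sqrt{s'-p'^2}\,\nu$. So a whole neighborhood of $(h,p,s)$ is realized in $\mathcal C(\mu_2,L_2)$, and $S_d$ is open.

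Now let the jets of $f$ lie in a compact $K\subset S_d$. By a finite cover and monotonicity, all of $K$ is realized in one class $\mathcal C(\mu_2,L_2)$ with $\mu<\mu_2<L_2<L$. Fix $\mu_3\in(\mu,\mu_2)$ and $L_3\in(L_2,L)$.

Let $x\ne x^*$. Two pairs of vectors with the same Gram matrix differ by an orthogonal map. By invariance, some $g\in\mathcal C(\mu_2,L_2)$ thus has the same minimizer and minimum as $f$, and the same value and gradient at $x$. The function
$$\varphi_\varepsilon=(f-g)\,b(\|\cdot-x\|/\varepsilon)$$
has $\|\varphi_\varepsilon\|_*\to0$ as $\varepsilon\to0$, since $f-g=o(\varepsilon)$ and $\nabla(f-g)=o(1)$ on its support. For small $\varepsilon$, the function $g+\varphi_\varepsilon$ lies in $\mathcal C(\mu_3,L_3)$ and equals $f$ near $x$. Locality gives $f\in\mathcal C(\mu_3,L_3)$. ∎

**Proof of Theorem 4.3.** Take $\mu<\mu_1<L_1<L$, $\lambda=\frac{2\mu_1L_1}{\mu_1+L_1}$ and $J=(\lambda,\lambda,\mu_1L_1)$. For $t^2\le\mu_1L_1-\lambda^2=(\lambda-\mu_1)(L_1-\lambda)$, the matrix
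$$\begin{pmatrix}\lambda&t\\t&\mu_1+L_1-\lambda\end{pmatrix}\oplus\lambda I_{d-2}$$
has spectrum in $[\mu_1,L_1]$. The quadratic with this Hessian and minimizer $0$ has jet $(\lambda,\lambda,\lambda^2+t^2)$ at the first basis vector. Hence $[Q_\lambda,J]\subset S_d$.

By Lemma 4.5, $S_d$ contains a compact neighborhood $V$ of this segment, and the functions of Proposition 4.6 on $\mathbb R^d$ belong to $\mathcal C(\mu,L)$. Their rate is
$$1-\frac{\lambda^2}{\mu_1L_1}=\Big(\frac{L_1-\mu_1}{L_1+\mu_1}\Big)^2.$$
Let $\mu_1\to\mu$ and $L_1\to L$. ∎

**Proof of Proposition 4.7.** Let $c=1-\rho(S)$. If $c=0$, take $\alpha=0$. Otherwise $p>0$, $s>0$ and $cs\le p^2$ on $S$. The projection of $S$ on the $(p,s)$-plane is convex and disjoint from the open convex set $\{cs>p^2\}$. A separating line cannot be vertical, and we may raise it until it is tangent to the parabola. This gives $p_0$ such that $cs\le2p_0p-p_0^2$ on $S$. Necessarily $p_0>0$. With $\alpha=c/p_0$, the inequality reads $\alpha^2s-2\alpha p\le-c$. ∎

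**Lemma B.1.** *Let $S\subset\Omega$ be nonempty, open and convex, and suppose $Q_h\in S$ whenever $(h,p,s)\in S$. For every $0<\rho<\rho(S)$ there is a compact $K\subset S$ such that the $C^\infty$ functions with a unique minimizer and jets in $K$ form a $\rho$-hard class.*

*Proof.* We claim that some $J=(\lambda,p,s)\in S$ has $p>0$ and $1-p^2/s>\rho$. This is clear if $p>0$ throughout $S$. Otherwise, by convexity, $S$ contains a jet with $p=0$. By openness it contains one with $p=0$ and $s>0$, and we increase $p$ slightly. Now apply Proposition 4.6 to a compact neighborhood $K\subset S$ of $[Q_\lambda,J]$. ∎

**Proof of Theorem 4.4.** Adding the term $\frac\lambda2y^2$ in a new variable, with $\mu<\lambda<L$, shows that $S_d\subset S_{d+1}$. So $S=\bigcup_{d\ge2}S_d$ is open, and each compact subset of $S$ lies in $S_d$ for all large $d$.

Let $f,g\in\mathcal C^\circ(\mu,L)$ have jets $J_1$ at $x$ and $J_2$ at $y$, and let $0<t<1$. Rescale them so that $\|x-x^*\|^2=t$ and $\|y-y^*\|^2=1-t$. Their separable sum lies in $\mathcal C^\circ(\mu,L)$ and has jet $tJ_1+(1-t)J_2$ at $(x,y)$. Hence $S$ is convex. Proposition 4.7 and (2) give the upper bound.

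By calibration, $\mu<h<L$ on $S$, and $Q_h\in S$ for all such $h$. Lemmas B.1 and 4.5 give the matching lower bound. The jets $J$ in the proof of Theorem 4.3 give $\rho(S)\ge\big(\frac{\kappa-1}{\kappa+1}\big)^2$. ∎

## Appendix C. The table of rates

**Proof that $\mathrm{EB}^-(\mu)\subset\mathrm{QG}^-(\mu)$.** Results of this type are known; see [17]. Suppose $f(y)-f^*<\frac{\mu'}2r^2$, where $r=\operatorname{dist}(y,X^*)$ and $\mu'<\mu$. The function $f(x)-\frac{\mu'}2(r-\|x-y\|)^2$ is below $f^*$ at $y$ and at least $f^*$ on the sphere $\|x-y\|=r$. It therefore has a local minimizer $x$ in the open ball. At that point,
$$\|\nabla f(x)\|\le\mu'(r-\|x-y\|)<\mu\operatorname{dist}(x,X^*),$$
which contradicts $\mathrm{EB}^-(\mu)$. ∎

**Proof of Theorem 5.1.** Fix a class. Let $S$ be the convex set of jets that satisfy its inequalities and $\mu\le h\le L$. By (1), the class consists of the functions with all jets in $S$. Proposition 4.7 and (2) give the rate $\rho(S)$ for GD.

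Let $S'\subset S$ be the set where these inequalities are strict. It is open and convex, and contains $Q_\lambda$ for $\mu<\lambda<L$. It is therefore dense in $S$. By Lemma B.1, the class is $\rho(S')$-hard. We now compute $\rho(S)$. The extremal jets below all have $s>0$, so density gives $\rho(S')=\rho(S)$.

On $S$, the conditions have these consequences:

- ${}^*\mathrm{SC}^-$ gives $p^2\ge\mu h\ge\mu^2$, and $\mathrm{RSI}^-$ gives $p^2\ge\mu^2$.
- Star-convexity gives $p^2\ge\mu h/4\ge\mu^2/4$. Together with $\mathrm{RSI}^-$, it gives $p^2\ge\mu h/2$.
- $\mathrm{PL}^+$ gives $s\le Lh\le L^2$, and $\mathrm{EB}^+$ gives $s\le L^2$.

In the first two items $p>0$. These inequalities bound $\rho(S)$ by each entry of Table 1 that is less than $1$. Equality is attained at the following jets of $S$, and the optimal step size is the ratio $p/s$ at that jet.

| Class | Extremal jet |
|---|---|
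| $\mathrm{PL}^+$, ${}^*\mathrm{SC}^-$ | $(\mu,\mu,\mu L)$ |
| $\mathrm{PL}^+$, $\mathrm{RSI}^-$ | $(L,\mu,L^2)$ |
| $\mathrm{PL}^+$, $\mathrm{RSI}^-$, star-convex | $(h,\mu,Lh)$ with $h=\min(2\mu,L)$ |
| $\mathrm{EB}^+$, first two columns | $(\mu,\mu,L^2)$ |
| $\mathrm{PL}^+$, last column, star-convex | $(\mu,\mu/2,\mu L)$ |
| $\mathrm{EB}^+$, last column, star-convex | $(\mu,\mu/2,L^2)$ |

For the entries equal to $1$, fix $\mu<\lambda<L$. The jet $(\lambda,0,\lambda^2)$ satisfies every pair in the last column. The jets $(\lambda,\lambda,s)$ with $s\to\infty$ satisfy star-convexity and every pair in the last row. ∎

## Appendix D. Proof of Theorem 5.2

**Upper bounds.** Let $f\in\mathrm{QG}^+(L)$ be convex. Apply the inequality
$$f(x)+\langle\nabla f(x),y-x\rangle\le f^*+\tfrac L2\|y-x_p^*\|^2$$
at $y=x_p^*+\nabla f(x)/L$. This gives $2p\ge h+s/L$, as in [4]. By (2), the step $1/L$ has rate at most $1-h/L\le1-1/\kappa$. With (1), this covers all of (a).

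For (b) we recall the argument of [1]. The function $\frac12\|e\|^2-(f-f^*)/L$ is nonnegative, vanishes at $x^*$, and satisfies the descent inequality with constant $1-1/\kappa$. Its gradient $e-\nabla f(x)/L$ therefore has norm at most $(1-1/\kappa)\|e\|$.

For the lower bounds we use the notation of Appendix A. All parameters below are independent of $d$ and $U$.

**Smoothing.** Let $(F_U)$ be a $\rho$-chain with $F_U$ and $F^m$ convex and $\frac12\|e\|^2\le F_U\le C\|e\|^2$. Consider the Moreau envelope
$$f_U(x)=\min_z\ F_U(z)+\tfrac M2\|z-x\|^2,$$
which is convex and $C^1$. The minimizing $z$ satisfies $\frac M2\|z-x\|^2\le F_U(x)\le2C[x]^2$. For large $M$, $x\in Z_m(\tau/2)$ thus implies $z\in Z_m(\tau)$. Then $z$ is a local, hence global, minimizer of the same problem with $F^m$ in place of $F_U$. So the envelopes form a $\rho$-chain of $C^1$ functions.

Put $\mu_M=M/(M+1)$. We have $\frac{\mu_M}2\|e\|^2\le f_U\le F_U$, and $f_U$ is $\mu_M$-strongly convex if $F_U$ is $1$-strongly convex. The vector $\zeta=\nabla f_U(x)=M(x-z)$ lies in $\partial F_U(z)$, and $f_U(x)=F_U(z)+\|\zeta\|^2/(2M)$. Consequently each of the inequalities
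$$\|\zeta\|^2\le2L'F_U,\qquad\langle\zeta,e\rangle\ge2F_U,\tag{5}$$
if valid for all subgradients of $F_U$, passes to $f_U$. In each case below we finally multiply $f_U$ by $\mu/\mu_M$, with $M$ large, and apply Lemma A.1.

**A sharp convex chain.** Let $k=(1-\rho)^{-1/2}$ and $k'>k$. Choose weights $k'/k>w_0>\dots>w_{N-1}>1$. For $n<N$ and $n\le m\le N$, put
$$v_n(x)=\big(I+(k-1)u_nu_n^\top\big)(x+a-P_{n+1}a),$$
$$G_n^m(x)=\max\big\{\langle\xi,v_n(x)\rangle:\ \|\xi\|\le1,\ |\langle u_j,\xi\rangle|\le\delta^2\text{ for }n<j\le m\big\}-\delta,$$
where $\delta>0$ is small. Each $G_n^m$ is convex, $k$-Lipschitz, and involves only $u_0,\dots,u_m$. Define, for $m<N$,
$$g=\max\Big\{\|e\|,\ \max_{n<N}w_nG_n^N,\ k'(\|x\|-1)\Big\},\qquad
g^m=\max\Big\{0,\ \max_{n\le m}w_nG_n^m,\ k'(\|x\|-1)\Big\}.$$
Since $G_n^N(x^*)\le N\delta^2-\delta\le0$, we have $g(x^*)=0$. The function $g$ is convex and $k'$-Lipschitz. Taking $\xi=\pm u_n$ gives the second of the bounds
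$$g\ge\|e\|,\qquad g\ge k|\langle u_n,e\rangle|-\delta\quad(n<N).\tag{6}$$

We claim that $g=g^m$ on $Z_m(\tau)$ if $\delta$, and then $\tau$, are small enough. Fix $R$ with $k'(R-1)\ge w_0k(R+1)$. For $\|x\|\ge R$, both functions equal $k'(\|x\|-1)$. Assume now $\|x\|\le R$, so that $\|P_mx\|\le\tau(1+R)$.

First let $n\le m$. We have $G_n^N\le G_n^m$, and we show that equality holds if $G_n^m(x)>0$. Note that $\langle u_j,v_n(x)\rangle=\langle u_j,x\rangle$ for $j>n$. Let $v'$ be the component of $v_n(x)$ orthogonal to $u_{n+1},\dots,u_m$. Then $0<G_n^m(x)\le\|v'\|+NR\delta^2-\delta$, so $\|v'\|\ge\delta/2$. The corresponding component of a maximizing $\xi$ is parallel to $v'$. For $j>m$ this gives $|\langle u_j,\xi\rangle|\le2\tau(1+R)/\delta\le\delta^2$. So $\xi$ is feasible for $G_n^N$, and equality follows.

Next let $m\le n<N$. If $P_mx=0$, then $\|v_n(x)\|=\|e\|\ge r_N$, because $ka_n=r_n$. In general these relations hold up to $O(\tau)$. Hence $w_mG_m^m=w_m(\|v_m\|-\delta)$ exceeds both $\|e\|$ and every $w_nG_n^N\le w_n\|v_n\|$ with $n>m$. This proves the claim.

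**Proof of (a).** Let $0<\rho<1-1/\kappa$, so that $k^2<\kappa$, and choose $k'^2<\kappa$. The functions $F_U=g^2/2$ form a convex $\rho$-chain. They satisfy both inequalities (5) with $L'=k'^2$, because $g$ is convex, $k'$-Lipschitz and zero at $x^*$. After smoothing, their jets satisfy $s\le k'^2h$ and $p\ge h\ge\mu_M$. After scaling, they lie in $\mathrm{PL}^+(L)\cap{}^*\mathrm{SC}^-(\mu)$, hence in all 25 pairs by (1). Let $\rho\to1-1/\kappa$.

**Proof of (b).** Take $1<\ell<\ell'<\kappa$ and $\rho=(1-1/\ell)^2$. Let $\Gamma_n=\ell a_nu_n-P_na$ for $n<N$, and $\Gamma_N=0$. For $n<N$,
$$\langle\Gamma_n,a\rangle=(1-1/\ell)r_n^2,\qquad\|\Gamma_n\|^2=2\ell(1-1/\ell)^2r_n^2=2(\ell-1)\langle\Gamma_n,a\rangle.\tag{7}$$
With $D=2+\max_n\|\Gamma_n\|$, $\delta$ small and $R'$ large, set
$$\Lambda_n=\langle\Gamma_n,x\rangle+(N-n)\delta,\qquad\Lambda_\infty=D(\|x\|-R')-\langle a,x\rangle,$$
$$F_U=\tfrac12\|e\|^2+\max\{\Lambda_0,\dots,\Lambda_N,\Lambda_\infty\}.$$
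This function is $1$-strongly convex, and it is at least $\frac12\|e\|^2$ because $\Lambda_N=0$. By (7), for $n<N$ and small $\delta$,
$$\Lambda_n\le\langle\Gamma_n,e\rangle-\frac{\|\Gamma_n\|^2}{2(\ell'-1)}\le\frac{\ell'-1}2\|e\|^2.$$
The function $\Lambda_\infty$ is $(D+1)$-Lipschitz and negative for $\|x\|\le R'/2$. For large $R'$, it is therefore also at most $\frac{\ell'-1}2\|e\|^2$, and its subgradients have norm at most $\|e\|$ wherever $\Lambda_\infty\ge0$. Thus $F_U\le\frac{\ell'}2\|e\|^2$.

Define $F^m$ by deleting $\Lambda_{m+1},\dots,\Lambda_N$. It involves only $u_0,\dots,u_m$, since $a+\Gamma_n\in\operatorname{span}(u_0,\dots,u_n)$ and $\frac12\|e\|^2+\Lambda_\infty$ does not depend on $U$. For $\|x\|\ge DR'+N\delta$, the term $\Lambda_\infty$ is the largest. On the rest of $Z_m(\tau)$, for small $\tau$, $\Lambda_m$ exceeds the deleted terms. So $(F_U)$ is a $\rho$-chain. Smooth, scale, and let $\ell\to\kappa$.

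**Proof of (c).** Take $1<\ell<\kappa/64$ and $F_U$ as in (b). For this $\rho$ we have $k^2=\ell^2/(2\ell-1)\in(\ell/2,\ell)$, so we can build $g$ with $k'=\sqrt\ell$. The sum $F_U+g^2/2$ is a $1$-strongly convex $\rho$-chain.

If $n<N$ and $\Lambda_n(x)\ge0$, then (6) and (7) give
$$(1-1/\ell)r_n^2-N\delta\le\langle\Gamma_n,e\rangle\le\ell a_n|\langle u_n,e\rangle|+r_n\|e\|\le r_n(3g+2\delta).$$
For small $\delta$, it follows that $(1-1/\ell)r_n\le4g$, and so $\|\Gamma_n\|\le4\sqrt{2\ell}\,g$.

Only nonnegative terms can attain the maximum in $F_U$. Every subgradient of the sum therefore has norm at most $g+4\sqrt{2\ell}\,g+\sqrt\ell\,g\le8\sqrt\ell\,g$. This is the first inequality of (5) with $L'=64\ell$. After smoothing and scaling, the chain lies in $\mathrm{SC}^-(\mu)\cap\mathrm{PL}^+(L)$. Use (1) and let $\ell\to\kappa/64$. ∎

## Appendix E. Proof of Theorem 5.3

**Proof of (a).** The ball of radius $2$ has a net of radius $1/(2\sqrt\kappa)$ with at most $(1+8\sqrt\kappa)^d$ points. By $\mathrm{QG}^+$, the best point of the net has $f-f^*\le\mu/8$. By $\mathrm{QG}^-$, it is within $1/2$ of $X^*$.

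**Proof of (b).** By (1), it suffices to treat $\mathrm{PL}^+\cap\mathrm{PL}^-$. We build a function that looks like a cone with a false minimum. The true descent leaves the apex through a narrow hidden sector, and the apex is hidden too. Write $x=(z,w)\in\mathbb R\times\mathbb R^{d-1}$, and put $k=\sqrt\kappa/2-1\ge0.4\sqrt\kappa\ge4$.

*The sector.* Fix a unit vector $v\in\mathbb R^{d-1}$ and $\delta\in(0,1)$. Put $x^\circ=(0,v)$, $t=\langle x,x^\circ\rangle$ and $x_\perp=x-tx^\circ$. Define
$$E(x)=\sqrt{(1-t)^2+\delta^2\|x_\perp\|^2}+k\sqrt{\|x_\perp\|^2+\delta^2(1-t)^2},\qquad C(x)=1+(k+2)\delta+\|x\|.$$
The function $E$ is a norm of $x-x^\circ$ that lies between $1$ and $1+k$ times the Euclidean norm. So $1\le\|\nabla E\|\le1+k$ away from $x^\circ$. Let $\omega(y)=|y|$ for $|y|\ge\delta$, and $\omega(y)=(y^2+\delta^2)/(2\delta)$ otherwise. Consider the smoothed minimum
$$G=\tfrac12\big(C+E-\omega(C-E)\big).$$

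On the open set $\{E<C-\delta\}$, which contains $0$ and $x^\circ$, we have $G=E$. Elsewhere $G>0$, and $\nabla G$ is a convex combination of $x/\|x\|$ and $\nabla E$. There, by convexity and $E(0)=1+k\delta$,
$$\langle\nabla E(x),x\rangle\ge E(x)-E(0)\ge\|x\|.$$
Hence $G$ vanishes only at $x^\circ$. Away from $x^\circ$ it is positive and $C^1$, with $1\le\|\nabla G\|\le1+k$. Since $E\ge1-\|x\|+k\|x_\perp\|$, we also have
$$G=C\ \text{ near }x\quad\text{if}\quad\|x\|>(k+3)\delta\ \text{ and }\ \|x_\perp\|\ge3\|x\|/k.\tag{8}$$

*The apex.* Let $\varepsilon=1/(200N)$, and let $\xi_0,\dots,\xi_{N-1}$ be independent and uniform on $[-\frac1{12},\frac1{12}]$. Start from $z_0=0$ and $\Psi_0(z)=z$, and set
$$z_{n+1}=z_n+\xi_n\varepsilon^n,\qquad\Psi_{n+1}(z)=\Psi_n(z)-\xi_n\varepsilon^n\,b\big((z-z_n)/\varepsilon^n\big).$$
Let $I_n=[z_n-\varepsilon^n,z_n+\varepsilon^n]$. The interval $I_{n+1}$ lies in the middle half of $I_n$. By induction, $\Psi_n(z)=z-z_n$ on $I_n$ and $|\Psi_n'-1|\le1/3$ everywhere. Outside $I_{n+1}$ we have $\Psi_N=\Psi_{n+1}$ and $|\Psi_N|>\varepsilon^N$.

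Take $\delta=\varepsilon^N/(k+3)$, draw $v$ uniformly and independently, and let
$$f(z,w)=\tfrac12G(\Psi_N(z),w)^2.$$
This function is $C^1$, with unique minimizer $x^*=(z_N,v)$ of norm at most $2$. Away from $x^*$,
$$\frac49\le\frac{\|\nabla f\|^2}{2f}\le\frac{16}9(1+k)^2=\frac49\kappa.$$
A fixed multiple of $f$ therefore lies in $\mathrm{PL}^-(\mu)\cap\mathrm{PL}^+(L)$.

*The simulation.* Answer query number $n$, for $0\le n<N$, with $\frac12C(\Psi_{n+1}(z),w)^2$. Abort if its first coordinate lies in $I_{n+1}$. This query is independent of $\xi_n$, so the total probability of aborting is at most $12\varepsilon N<1/16$.

The simulated run is independent of $v$. For fixed $w\ne0$, the variable $\sin^2\angle(w,v)$ has law $\mathrm{Beta}(\frac{d-2}2,\frac12)$. Rescaling the Beta integral gives $\mathbb P(\sin\angle(w,v)\le q)\le q^{d-2}$ for $q\le1$.

If there is no abort, the first hypothesis of (8) holds at each point $(\Psi_N(z),w)$ coming from a query. The second can fail only if $w\ne0$ and $\sin\angle(w,v)<3/k$. Over all queries, this has probability at most $N(10/\sqrt\kappa)^{d-2}\le1/4$. Outside these events, the simulated run is the true run.

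Finally, the simulated output $(z,w)$ can succeed only if $\|w-v\|\le1/2$. This forces $\sin\angle(w,v)\le1/2$ and $\langle w,v\rangle>0$, which has probability at most $2^{-(d-1)}\le1/8$. The average success probability is thus at most $\frac1{16}+\frac14+\frac18<\frac12$.

**Proof of (c).** By (1), it suffices to treat ${}^*\mathrm{SC}^-(1)\cap{}^*\mathrm{SC}^+(\kappa)$. Let $\eta=1/(20\kappa)$. The adversary maintains an open interval $I$, initially $(0,1)$. At a new query $x_i=(z_i,w_i)$, it shrinks $I$ around a point $z_i'\in I\setminus\{z_i\}$ so that
$$\Big|\frac{z_i-z}{z_i-z_i'}-1\Big|\le\eta\quad\text{for all }z\in I.$$
It answers with the value $f_i=(2+\|x_i\|)^2$ and the gradient $g_i=\big(2f_i/(z_i-z_i'),\,0\big)$. Repeated queries receive the same answer.

After the output $(z_N,w_N)$, choose $x^*=(z^*,w^*)$ with $z^*\in I$ and $\|w^*\|<1$ such that
$$\|w^*-w_i\|>10/\sqrt\kappa\quad(i<N),\qquad\|w^*-w_N\|>1/2.$$
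The excluded balls cover at most $\frac14+\frac18$ of the volume of the unit ball, so the possible choices have positive measure. We can therefore also take $x^*$ off every line through two distinct queries.

Let $e_i=x_i-x^*$ and $h_i=2f_i/\|e_i\|^2$. Since $\|x^*\|\le2$,
$$1\le\frac{2+\|x_i\|}{\|e_i\|}\le1+\frac4{\|e_i\|}\le\frac{\sqrt\kappa}2.$$
Thus $2\le h_i\le\kappa/2$.

Distinct queries have distinct directions $e_i/\|e_i\|$. So there is a smooth function $H$ on the unit sphere, with values in $[\frac32,\frac{\kappa+1}2]$, that takes the value $h_i$ and any prescribed tangential gradient at each of these directions. The function $F=\frac12H(e/\|e\|)\|e\|^2$ is $C^1$, and $F(x_i)=f_i$. Its jets have $p=h$, so they satisfy $\frac{h+1}2+\frac14\le p\le\frac{h+\kappa}2-\frac14$.

Choose the tangential gradients so that $\Delta_i=g_i-\nabla F(x_i)$ is parallel to $e_i$. Since $\langle\nabla F(x_i),e_i\rangle=2f_i$, the choice of $I$ gives $\|\Delta_i\|\le\eta h_i\|e_i\|\le\|e_i\|/40$. Summing over distinct queries, define
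$$f(x)=F(x)+\sum_i\langle\Delta_i,x-x_i\rangle\,b(\|x-x_i\|/\varepsilon).$$
The $i$-th added term has gradient of norm at most $5\|\Delta_i\|$. As $\varepsilon\to0$, the supports become disjoint, $h$ changes by $o(1)$, and $p$ changes by at most $\frac18+o(1)$. For small $\varepsilon$, the function $f$ thus lies in ${}^*\mathrm{SC}^-(1)\cap{}^*\mathrm{SC}^+(\kappa)$ and has the unique minimizer $x^*$. It reproduces every answer, and the output is farther than $1/2$ from $x^*$. ∎
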